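# Randomized Smoothing for Near-Convex Functions in Generic Position

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study minimization, from function values, of a convex function on $\mathbb R^q$ corrupted by a function bounded by $\delta$. In the worst case, every method with polynomially many measurements loses a factor of about $\sqrt q$. We prove that this loss is avoided, for every bounded corruption, when the corruption is moved once by a uniform random rotation and a sufficiently large random shift. For smooth strongly convex functions with fixed condition number, coarse-to-fine smoothing then reaches error $O(\delta\ln^2q)$ with polynomially many measurements. For condition numbers at least 3, no method can guarantee better than order $\delta$ in this model. For convex 1-Lipschitz functions with a minimizer in the unit ball, accuracy $\epsilon$ is reached whenever $\delta\le c\epsilon^8$, a level that does not depend on the dimension. Measurements are allowed at all points of the space.**

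## I. Introduction

Averaging a function against a kernel in order to pass over its local minima goes back at least to Katkovnik [1]. Minin and Vakhitov [2] analyzed this idea for near-convex functions $f=f_0+v$, where $f_0$ is strongly convex and the corruption $v$ is bounded. Their analysis uses one smoothing width. They pointed out that the coarse-to-fine scheme of image registration [3] lacks a justification as an optimization method. They left open the choice of the kernel and the use of second derivatives.

With the Gaussian kernel, the error bound of [2] grows as a power of the dimension $q$. Later work [4]–[7] showed that in the worst case such growth is unavoidable. Let $|v|\le\delta$, allow polynomially many measurements in a ball, and ignore logarithms. For 1-Lipschitz convex functions on the unit ball, the largest $\delta$ compatible with accuracy $\epsilon$ is $\max\{\epsilon^2/\sqrt q,\ \epsilon/q\}$ [6], [7]. For smooth strongly convex functions with condition number $6\le\kappa\le q$ and a minimizer away from the boundary, the best error in function value is $\delta\sqrt{\kappa q}$ [7]. Exhaustive search, in contrast, has error $O(\delta)$.

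Gradual reduction of the width is known as graduated optimization [8]. The guarantees in [9], [10] work in regions where the smoothed function is strongly convex. Those in [11] assume a bound on the smoothed gradient of the corruption. At the widths needed to pass the $\sqrt q$ barrier, a bounded corruption can destroy convexity and have a large smoothed gradient.

In the known hard examples, $v$ is aligned with $f_0$ so as to cancel its informative part. Randomized stochastic approximation has long treated noise that is almost arbitrary but independent of the test perturbations [12]. We ask the corresponding question for a corruption that is a fixed function of the point. An adversary chooses both $f_0$ and the corruption, and only their relative position is random. This order of choices is that of smoothed analysis [13], although our random motion is not small. We prove the following in this model.

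- For smooth strongly convex $f_0$, a smoothing pyramid has error $O(\kappa^4\delta\ln^2(q\kappa))$ with polynomially many measurements (Theorem 1).
- For convex 1-Lipschitz $f_0$ with a minimizer in the unit ball, a corruption of size $c\epsilon^8$ is tolerated in every dimension $q\ge4$. The exceptional positions have probability exponentially small in $q$ (Theorem 2).
- For $\kappa\ge3$, error of order $\delta$ is unavoidable. Moreover, gradient flow on a Gaussian smoothing of any one width can still have error of order $\delta\sqrt q$ (Theorem 3).

The first two results go past the worst-case limits when $q$ is large compared with $\kappa^7$ and $\epsilon^{-12}$ respectively, up to logarithms.

The proof has three parts. First, we choose a kernel for which the Laplacian of the smoothed corruption has a bound independent of $q$. Second, we deduce that the gradient of the convex part points in a typical direction at all local minima simultaneously. Third, we find a measure of error that grows very slowly along the pyramid when these directions are typical.

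The second part uses the Kac–Rice method [14], which Fyodorov [15] applied to a quadratic plus a Gaussian field. We have no Gaussian structure, so we bound the determinant by the trace, as in the Alexandrov–Bakelman–Pucci estimate [16]. The measure of error is a functional version of mean width, in the spirit of [17].

## II. Problem Setting

Let $q\ge4$ and
$$f(x)=f_0(x)+v(x),\qquad |v(x)|\le\delta,\qquad x\in\mathbb R^q .$$
A measurement returns $f(x)$ at any chosen point. The function $f_0$ has a minimizer $\theta_0$ with $\|\theta_0\|\le R$ and belongs to one of two classes.

- **(SC)** $f_0$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We put $\kappa=L/\mu$.
- **(Lip)** $f_0$ is convex and $M$-Lipschitz.

The algorithm knows $\delta>0$, $R$, the constants of the class and a failure probability $\beta\in(0,1/2)$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive absolute constants that may change from line to line. For a function $\Phi$ on $\mathbb R^q$, $\bar\Phi(t)$ is the mean of $\Phi(t\omega)$ over unit vectors $\omega$.

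We use two standard concentration inequalities [18], [19]. If $\chi$ is $\ell$-Lipschitz on the unit sphere, then under the uniform measure
$$\Pr\{\chi>\mathbb E\chi+\alpha\ell\}\le e^{-q\alpha^2/4}.\tag{1}$$
If $\chi$ is $\ell$-Lipschitz on $SO(m)$ in the Frobenius norm and $m\ge3$, then under Haar measure
$$\mathbb E e^{\chi-\mathbb E\chi}\le e^{C\ell^2/m}.\tag{2}$$

### A. Averaging Kernel

Let $Z$ be a standard Gaussian vector, and let $V$ be independent of $Z$ and uniform on $[1,2]$. Our kernel is the density of $X=\sqrt V Z$, so that $\mathbb E\|X\|^2=3q/2$. Smoothing with width $b$ is
$$S_bf(x)=\mathbb E f(x+bX).$$
Gaussian integration by parts gives
$$\nabla S_bf(x)=\mathbb E\,\frac{f(x+bX)-f(x)}{b\sqrt V}\,Z,\qquad \nabla^2S_bf(x)=\mathbb E\,\frac{f(x+bX)-f(x)}{b^2V}\,(ZZ^T-I).\tag{3}$$

**Lemma 1.** If $v$ is Borel and $|v|\le\delta$, then
$$\|\nabla^2S_bv\|_F\le\frac{\sqrt2\,\delta}{b^2},\qquad |\Delta S_bv|\le\frac{4\delta}{b^2},\qquad |b\,\partial_bS_bv|\le8\delta,$$
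and $\nabla^2S_bv$ is $C\delta/b^3$-Lipschitz in the operator norm.

**Note.** The second bound is the reason for the random variance. With the Gaussian kernel and $v=\delta\,\mathrm{sign}(\|x\|^2-qb^2)$, the Laplacian at the origin has order $\sqrt q\,\delta/b^2$.

**Proof.** For a symmetric matrix $W$ with $\|W\|_F=1$, the variable $Z^TWZ-\operatorname{tr}W$ has mean 0 and variance 2. The first bound follows from (3) and the Cauchy–Schwarz inequality. The same argument with the third Hermite polynomial gives the Lipschitz bound.

Put $\Gamma_\tau v(x)=\mathbb Ev(x+\sqrt\tau Z)$. Then $S_bv=b^{-2}\int_{b^2}^{2b^2}\Gamma_\tau v\,d\tau$ and $\Delta\Gamma_\tau v=2\partial_\tau\Gamma_\tau v$. Therefore
$$\Delta S_bv=2b^{-2}(\Gamma_{2b^2}v-\Gamma_{b^2}v),\qquad b\,\partial_bS_bv=4\Gamma_{2b^2}v-2\Gamma_{b^2}v-2S_bv .$$
The other two bounds follow. ∎

### B. Corruption Properties

**Definition.** The corruption is in *generic position at range $D$* if
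$$v(x)=w(Ux+a).$$
Here $w:\mathbb R^q\to[-\delta,\delta]$ is a fixed Borel function and $U$ is a Haar orthogonal matrix. The vector $a$ is independent of $U$ and uniform in a centered ball of radius $A\ge qD$. We call $(U,a)$ the *pose*.

The function $w$ is arbitrary and may be chosen with full knowledge of $f_0$. The algorithm knows neither $w$ nor the pose. The pose is drawn once, so repeating a measurement gives nothing new.

The definition also covers every jointly measurable homogeneous isotropic random field that is bounded by $\delta$ and independent of $f_0$. Indeed, an independent rigid motion does not change the law of such a field, and we may condition on the field before the motion.

## III. Algorithm

The algorithm has stages $n=0,\dots,T$. Stage $n$ works with
$$G_n=S_{b_n}f+\frac{\nu_n}2\|x\|^2=F_n+u_n,\qquad F_n=S_{b_n}f_0+\frac{\nu_n}2\|x\|^2,\quad u_n=S_{b_n}v .$$
The function $F_n$ is smooth, $\lambda_n$-strongly convex and independent of the pose.

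For class (SC) we rescale $x$ and $f$ so that $\mu=\delta=1$. For class (Lip), with target accuracy $\epsilon MR$, we rescale so that $M=R=1$ and put $\rho=\epsilon/6$. In this case we enlarge the bound $\delta$ to $c_*^5\rho^8$, where $c_*$ is a small absolute constant. The parameters are listed in the following table.

| | Schedule 1, class (SC) | Schedule 2, class (Lip) |
|---|---|---|
| $T$ | $\lceil4\kappa^3q\ln q\rceil$ | $\lceil\rho^{-5}/c_*\rceil$ |
| $s$ | $(\ln q)/(2T)$ | $2\ln(1/\rho)/T$ |
| $b_n$ | $2e^{-ns}$ | $\rho/\sqrt q$ |
| $\nu_n$ | $0$ | $e^{-ns}/\rho$ |
| $\lambda_n$ | $1$ | $\nu_n$ |
| $\zeta$ | $1/(3\kappa\sqrt q)$ | $\delta$ |

Schedule 1 is a pyramid whose width falls from $2$ to $2/\sqrt q$. Schedule 2 keeps the width and relaxes a quadratic penalty from $1/\rho$ to $\rho$. In both, $\zeta\le\delta\le1$ and
$$k_n:=\frac{\delta}{\lambda_nb_n^2}\le q .$$

In these units, "polynomial" means polynomial in $q,\kappa,1+R,1/\beta$ for Schedule 1, and in $q,1/\epsilon,1/\beta$ for Schedule 2. The ranges $D$ in our theorems are polynomial.

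Let $L_1\ge1$ bound both $\|\nabla^2G_n\|$ and the Lipschitz constant of $\nabla^2G_n$, for all $n$. By Lemma 1 and Gaussian integration by parts, a polynomial $L_1$ suffices. Set
$$\gamma=\frac{\lambda_T}{q},\qquad \eta=\frac{\zeta\gamma^2}{24L_1q^2}.$$
We call $x$ a *rest point* of $G_n$ if $\|\nabla G_n(x)\|\le\eta$ and $\nabla^2G_n(x)\succeq-\gamma I$.

Put $\hat\theta_{-1}=0$. Stage $n$ starts at $x=\hat\theta_{n-1}$ and performs a standard descent with negative curvature steps (compare [20]). It repeats the following.

1. Estimate $\nabla G_n(x)$ and $\nabla^2G_n(x)$ by $\hat g$ and $\hat H$, using $N$ fresh samples in (3).
2. If $\|\hat g\|>3\eta/4$, move to $x-\hat g/L_1$.
3. Otherwise, if $\hat H$ has an eigenvalue below $-3\gamma/4$, move a distance $\gamma/L_1$ along a corresponding eigenvector.
4. Otherwise, stop and set $\hat\theta_n=x$.

The algorithm is aborted if a stage exceeds a prescribed number of steps. Its output is $\hat\theta_T$.

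### A. Properties of the algorithm

**Lemma 2.** There are polynomial choices of $N$ and of the step limit with the following property. For every pose, if $\|\hat\theta_{n-1}\|\le D$, then with conditional probability at least $1-\beta/(2T+2)$, stage $n$ ends at a rest point of $G_n$ and
$$G_n(\hat\theta_n)\le G_n(\hat\theta_{n-1}).\tag{4}$$

We call such a stage *successful*.

**Proof.** Suppose the errors of $\hat g$ and $\hat H$ are at most $\eta/4$ and $\gamma/4$. Then the stage can stop only at a rest point. In step 2 we have $\langle\nabla G_n,\hat g\rangle\ge\frac23\|\hat g\|^2$, so $G_n$ decreases by at least $\eta^2/(11L_1)$. In step 3 the change of $G_n$ is at most
$$\frac{\eta\gamma}{L_1}-\frac{\gamma^3}{4L_1^2}+\frac{\gamma^3}{6L_1^2}\le-\frac{\gamma^3}{24L_1^2}.$$

The function $G_n$ is within $\delta$ of the $\lambda_n$-strongly convex $F_n$, whose gradient at the starting point is polynomially bounded. Hence the total decrease, the number of steps and the norms of the iterates are polynomially bounded. So are the second moments of the samples in (3). Chebyshev's inequality and a union bound finish the proof. ∎

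The next lemma is the only place where the upper bounds use generic position. It concerns all rest points at once, so it applies to those that the algorithm selects adaptively.

**Lemma 3.** Fix $n$. Let $B\subset\mathbb R^q$ be a fixed Borel set that occupies a fraction at most $p$ of every centered sphere of positive radius. Outside a set of poses of probability at most $Cpe^{Ck_n}$, the following holds. For every rest point $x$ of $G_n$ with $\|x\|\le D-1$, there is a point $y$ with $\nabla F_n(y)\notin B$ and
$$\|y-x\|\le\zeta,\qquad |G_n(y)-G_n(x)|\le\zeta.\tag{5}$$

**Proof.** We omit the index $n$.

*A reference law.* Let $a'$ be uniform in the centered ball of radius $A+D$ and independent of $U$. Put
$$\xi=U^T\nabla S_bw(a'),\qquad Q=U^T\nabla^2S_bw(a')\,U .$$
The kernel is radial, so the pair $(\nabla u(y),\nabla^2u(y))$ is given by the same formulas with $a+Uy$ in place of $a'$. Also $(1+D/A)^q\le e$. Hence, for $\|y\|\le D$, the law of this pair is at most $e$ times the law of $(\xi,Q)$. The latter law is invariant under $(\xi,Q)\mapsto(O\xi,OQO^T)$ for every orthogonal $O$.

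*An exponential moment.* We claim that for every fixed matrix $0\preceq W\preceq I/\lambda$,
$$\mathbb E\big[e^{\operatorname{tr}(WQ)}\mid\xi\big]\le e^{Ck}.\tag{6}$$
Take a unit vector $\omega$ parallel to $\xi$, arbitrary if $\xi=0$. Given $\xi$, we may replace $Q$ by $OQO^T$, where $O$ is an independent uniform rotation fixing $\omega$. For fixed $Q$, with $Q_\omega=\omega^TQ\omega$,
$$\mathbb E_O\,OQO^T=Q_\omega\,\omega\omega^T+\frac{\operatorname{tr}Q-Q_\omega}{q-1}(I-\omega\omega^T).$$
By Lemma 1, the trace norm of this matrix is at most $2|Q_\omega|+|\operatorname{tr}Q|\le7\delta/b^2$. So the function $O\mapsto\operatorname{tr}(WOQO^T)$ has mean at most $7k$. Its Lipschitz constant is at most $2\|W\|\,\|Q\|_F\le3k$. Inequality (2) on $SO(q-1)$, together with $k\le q$, proves (6).

*A first moment.* Put $\eta_1=(q+2)\eta$, and let $\Omega$ be the volume of a ball of radius $\eta_1$. Let $\det_+$ equal the determinant on positive semidefinite matrices and zero on other symmetric matrices. Define
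$$Y=\int_{\|y\|\le D}\mathbf 1\{\nabla F(y)\in B,\ \|\nabla G(y)\|\le\eta_1\}\ {\det}_+\big(\nabla^2G(y)+3\gamma I\big)\,dy .$$
Write $H=\nabla^2F(y)$. Since $1+t\le e^t$ and $\gamma\le\lambda/q$,
$${\det}_+(H+Q+3\gamma I)\le\det H\cdot e^{\operatorname{tr}(H^{-1}Q)+3}.$$
Apply (6) at each $y$ with $W=H^{-1}$. Then substitute $g=\nabla F(y)$, an injective map with Jacobian $\det H$. This gives
$$\mathbb EY\le e^{4+Ck}\int_B\Pr\{\|g+\xi\|\le\eta_1\}\,dg\le e^{4+Ck}p\,\Omega.\tag{7}$$
The last step holds because the integrand is radial in $g$ and has total integral $\Omega$.

*The contribution of one rest point.* Let $x$ be a rest point with $\|x\|\le D-1$, and put $\Sigma=\nabla^2G(x)+2\gamma I$. Then $\Sigma\succeq\gamma I$ and $\|\nabla^2G(x)\Sigma^{-1}\|\le1$. Consider the ellipsoid of points $y=x+\Sigma^{-1}z$ with $\|z\|\le q\eta$. On it $\|y-x\|\le q\eta/\gamma\le\zeta$. By the choice of $\eta$, we also have
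$$\|\nabla G(y)\|\le\eta+q\eta+\tfrac12L_1(q\eta/\gamma)^2\le\eta_1\le1,\qquad \nabla^2G(y)+3\gamma I\succeq\Sigma .$$
In particular, every point of the ellipsoid satisfies (5).

If $\nabla F(y)\in B$ on the whole ellipsoid, then $Y$ is at least $\det\Sigma$ times its volume. This product equals $(q/(q+2))^q\,\Omega\ge e^{-2}\Omega$. By (7) and Markov's inequality, the event $Y\ge e^{-2}\Omega$ has probability at most $e^{6+Ck}p$. ∎

We now introduce the measure of error. Let $x_n(g)$ be the solution of $\nabla F_n(x)=g$, and let
$$\phi_n(g)=\langle g,x_n(g)\rangle-F_n(x_n(g))$$
be the convex conjugate of $F_n$. Its gradient is $x_n(g)$ and its Hessian is $\nabla^2F_n(x_n(g))^{-1}$. Let $L'$ be any upper bound for $\|\nabla^2F_n\|$. Then
$$\bar\phi_n(0)=-\min F_n,\qquad\bar\phi_n'(0)=0,\qquad1/L'\le\bar\phi_n''\le1/\lambda_n .$$

Given deterministic radii $r_n>0$, to be chosen later, define the levels
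$$J_n=\max_{t\ge0}\,\big(r_nt-\bar\phi_n(t)\big).$$
Let $t_n$ be the maximizer, so that $\bar\phi_n'(t_n)=r_n$. Then $J_n=t_n\bar\phi_n'(t_n)-\bar\phi_n(t_n)$ is the mean of $F_n(x_n(t_n\omega))$ over unit vectors $\omega$. The bounds on $\bar\phi_n''$ and the identity $J_n-\min F_n=\int_0^{t_n}\tau\bar\phi_n''(\tau)\,d\tau$ give
$$t_n\ge\lambda_nr_n,\qquad \frac{\lambda_nr_n^2}2\le J_n-\min F_n\le\min\Big\{r_nt_n,\ \frac{L'r_n^2}2,\ \frac{t_n^2}{2\lambda_n}\Big\}.\tag{8}$$

We shall show by induction that the slack
$$\sigma_n=J_n-\delta-G_n(\hat\theta_n)$$
is nonnegative. This implies $f_0(\hat\theta_n)\le F_n(\hat\theta_n)\le J_n$, the first inequality being Jensen's.

For $n<T$ put
$$\psi_n=F_{n+1}-F_n,\qquad\Psi_n(g)=\psi_n(x_n(g)),\qquad\ell_n(t)=\max_{\|g\|\le t}\|\nabla\Psi_n(g)\| .$$

**Lemma 4.** There is an absolute constant $C_1\ge1$ with the following property. Let $n<T$ and $q\alpha_n^2\ge C_1k_n$. Outside a set of poses of probability at most $C_1e^{-q\alpha_n^2/8}$, every rest point $x$ of $G_n$ with $\|x\|\le D-1$ has a companion point $y$ satisfying (5) and the following conditions. We have $\nabla F_n(y)=t\omega$ with $t>0$ and $\|\omega\|=1$, and with $z=x_n(t_n\omega)$,
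$$|F_n(z)-J_n|\le\alpha_nt_n^2/\lambda_n,\tag{9}$$
$$\Psi_n(\tau\omega)\le\bar\Psi_n(\tau)+\alpha_n\tau\,\ell_n(\tau)\quad\text{for }\tau=t\text{ and }\tau=t_n.\tag{10}$$
If moreover $x=\hat\theta_n$ and $\sigma_n\ge0$, then
$$F_n(y)\le J_n+\delta,\qquad|F_n(y)-F_n(z)|\le\sigma_n+3\delta+\alpha_nt_n^2/\lambda_n.\tag{11}$$

**Proof.** The gradient of $g\mapsto F_n(x_n(g))$ has norm at most $\|g\|/\lambda_n$. So $\omega\mapsto F_n(x_n(t_n\omega))$ is $t_n^2/\lambda_n$-Lipschitz. The function $\omega\mapsto\Psi_n(\tau\omega)$ is $\tau\ell_n(\tau)$-Lipschitz.

Let $B$ consist of zero and all vectors $t\omega$ that violate (9) or (10). By (1), it occupies a fraction at most $4e^{-q\alpha_n^2/4}$ of each sphere. Lemma 3 gives the first assertion.

For $x=\hat\theta_n$, (5) and $\zeta\le\delta$ show that $F_n(y)$ is within $2\delta$ of $J_n-\delta-\sigma_n$. Together with (9), this gives (11). ∎

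**Lemma 5.** Let $m_n=\max_{\|g\|\le t_n}\|\nabla\psi_n(x_n(g))\|$. If stage $n+1$ is successful, then
$$\sigma_{n+1}\ge\sigma_n+t_n(r_{n+1}-r_n)-\mathcal E_n,$$
where
$$\mathcal E_n=\psi_n(\hat\theta_n)-\bar\Psi_n(t_n)+\frac{m_n^2}{2\lambda_{n+1}}+\sup|u_{n+1}-u_n| .$$

**Proof.** At $x=x_n(g)$ we have $\nabla F_{n+1}(x)-g=\nabla\psi_n(x)$. Strong convexity of $F_{n+1}$ therefore gives
$$\phi_{n+1}(g)\le\phi_n(g)-\Psi_n(g)+\frac{\|\nabla\psi_n(x)\|^2}{2\lambda_{n+1}} .$$
Average over $\|g\|=t_n$, and use $t_n$ as a trial value in the definition of $J_{n+1}$. We obtain
$$J_{n+1}\ge J_n+t_n(r_{n+1}-r_n)+\bar\Psi_n(t_n)-\frac{m_n^2}{2\lambda_{n+1}} .$$
By (4), $G_{n+1}(\hat\theta_{n+1})\le G_n(\hat\theta_n)+\psi_n(\hat\theta_n)+\sup|u_{n+1}-u_n|$. Subtraction proves the lemma. ∎

### B. Strongly convex functions

**Theorem 1.** Let $f_0$ belong to class (SC), and let $v$ be in generic position at range
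$$D=R+C\kappa^2\sqrt{q\delta/\mu}\,\ln(q\kappa/\beta).$$
With probability at least $1-\beta$ over the pose and the samples, Schedule 1 returns a point with
$$f_0(\hat\theta_T)-f_0(\theta_0)\le C\kappa^4\delta\ln^2\frac{q\kappa}\beta,\qquad \|\hat\theta_T-\theta_0\|\le C\kappa^2\sqrt{\frac\delta\mu}\,\ln\frac{q\kappa}\beta .$$
The number of measurements is polynomial in $q$, $\kappa$, $1+R\sqrt{\mu/\delta}$ and $1/\beta$.

**Note.** The output also minimizes the corrupted function $f$ globally, with an additional error of $2\delta$.

The logarithm has a simple origin. For fixed $\kappa$, halving $b$ moves the minimizer of $S_bf_0$ by $O(b\sqrt q)$. At a rest point, the correlation of $\nabla F_n$ with this motion is only about $\sqrt{k_n/q}$. The product is $O(\sqrt{\delta/\mu})$, and there are $O(\ln q)$ halvings.

**Proof.** We work with $\mu=\delta=1$. Note that $s\le1/(8\kappa^3q)$.

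*Change between stages.* The Hessian of $f_0$ exists almost everywhere and lies between $I$ and $\kappa I$. The same bounds hold for $H_b=\nabla^2S_bf_0$. Write $H=H_{b_n}$.

Lemma 1, applied to $\omega^T\nabla^2f_0\,\omega-\kappa/2$ for unit vectors $\omega$, gives $\|b\,\partial_bH_b\|\le4\kappa$. Hence $\|\nabla^2\psi_n\|\le4s\kappa$, and $H_b\preceq\frac43H$ for $b_{n+1}\le b\le b_n$. For such $b$ and any vector $\xi$, the Cauchy–Schwarz inequality gives
$$|\langle\xi,\partial_b\nabla S_bf_0(x)\rangle|=|\mathbb E\,\xi^T\nabla^2f_0(x+bX)X|\le\sqrt{\xi^TH_b\xi}\,\sqrt{3\kappa q/2}\le\sqrt{2\kappa q\,\xi^TH\xi}.$$
Integration in $b$ yields $\|H^{-1/2}\nabla\psi_n\|\le l_n$, where $l_n=sb_n\sqrt{2\kappa q}$. Since $\nabla\Psi_n=H^{-1}\nabla\psi_n$, we have everywhere
$$\|\nabla\Psi_n\|\le l_n,\qquad\|\nabla\psi_n\|\le3s\kappa\sqrt q.\tag{12}$$

Next, the derivative of $H$ in the direction $\xi$ is
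$$\partial_\xi H=\mathbb E\,\frac{\nabla^2f_0(x+b_nX)\,\xi\,Z^T}{b_n\sqrt V}.$$
The coordinates of $Z$ are orthonormal in $L^2$. Bessel's inequality, applied for each fixed $V$, gives $\|\partial_\xi H\|_F\le\kappa\|\xi\|/b_n$. Differentiating $H\nabla\Psi_n=\nabla\psi_n$, we find
$$\nabla^2\Psi_n=H^{-1}\big(\nabla^2\psi_n-\partial_\xi H\big)H^{-1}\quad\text{with }\xi=\nabla\Psi_n .$$
Consequently
$$|\Delta\Psi_n|\le4s\kappa q+\sqrt q\,\kappa l_n/b_n\le6s\kappa^{3/2}q .$$
By the divergence theorem, $\bar\Psi_n'(\tau)$ equals $\tau/q$ times the mean of $\Delta\Psi_n$ over the ball of radius $\tau$. Thus
$$|\bar\Psi_n'(\tau)|\le\min\{l_n,\ 6s\kappa^{3/2}\tau\}.\tag{13}$$

*Choice of radii.* Put $\Lambda=\ln(2C_1T/\beta)$ and
$$\alpha_n^2=\frac{C_1b_n^{-2}+8\Lambda}q,\qquad r_0=3\kappa,\qquad r_{n+1}=r_n+4\kappa\alpha_nl_n+10s\kappa^{3/2}.$$
The exceptional sets of Lemma 4 have total probability at most $\beta/2$. Fix a pose outside them.

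We have $\alpha_nl_n=s\sqrt{2\kappa(C_1+8\Lambda b_n^2)}$, $sT=\frac12\ln q$ and $\sum_nsb_n\le4$. Therefore
$$r_T\le C\kappa^{3/2}\big(\ln q+\sqrt\Lambda\big)\le C\kappa^{3/2}\ln(q\kappa/\beta).$$
Whenever $\sigma_n\ge0$, (8) with $L'=\kappa$ gives
$$f_0(\hat\theta_n)\le J_n\le F_n(\theta_0)+\tfrac12\kappa r_n^2\le f_0(\theta_0)+\tfrac34\kappa qb_n^2+\tfrac12\kappa r_n^2.\tag{14}$$
By strong convexity, this implies $\|\hat\theta_n\|\le D-1$.

*Induction.* We show that $\sigma_n\ge0$ as long as the stages are successful. By Lemma 1, $G_0$ is $\frac12$-strongly convex. So $G_0(\hat\theta_0)\le\min G_0+\eta^2\le\min F_0+2$. Since $J_0\ge\min F_0+9/2$, we have $\sigma_0\ge0$.

Suppose $\sigma_n\ge0$, and take $y,t,\omega$ from Lemma 4 with $x=\hat\theta_n$. Along the ray in the direction $\omega$,
$$\frac d{d\tau}F_n(x_n(\tau\omega))=\tau\,\omega^TH^{-1}\omega\ge\tau/\kappa .$$
Hence (11), (8) and $t_n\ge3\kappa$ give
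$$|t^2-t_n^2|\le2\kappa(\sigma_n+3)+2\kappa\alpha_nt_n^2,\qquad t^2\le\kappa t_n^2+2\kappa\le4\kappa^2t_n^2 .$$
Choose $t'$ between $t$ and $t_n$ with
$$|t^2-t'^2|\le2\kappa(\sigma_n+3),\qquad|t'^2-t_n^2|\le2\kappa\alpha_nt_n^2 .$$
Then $|t'-t_n|\le2\kappa\alpha_nt_n$. Use the second bound in (13) between $t$ and $t'$, and the first between $t'$ and $t_n$. This gives
$$|\bar\Psi_n(t)-\bar\Psi_n(t_n)|\le6s\kappa^{5/2}(\sigma_n+3)+2\kappa\alpha_nl_nt_n .$$
Now apply (10) at $\tau=t$, using $t\le2\kappa t_n$ and $6s\kappa^{5/2}\le1$:
$$\psi_n(y)-\bar\Psi_n(t_n)\le\sigma_n+18s\kappa^{5/2}+4\kappa\alpha_nl_nt_n .$$

By (12), $|\psi_n(\hat\theta_n)-\psi_n(y)|\le s$ and $m_n^2/2\le s$. By Lemma 1, $\sup|u_{n+1}-u_n|\le8s$. Since $t_n\ge3\kappa$,
$$\mathcal E_n\le\sigma_n+28s\kappa^{5/2}+4\kappa\alpha_nl_nt_n\le\sigma_n+t_n(r_{n+1}-r_n).$$
Lemma 5 gives $\sigma_{n+1}\ge0$.

Up to the first failure, every stage starts in the ball of radius $D$. By Lemma 2, all stages succeed with probability at least $1-\beta/2$. Finally, (14) with $qb_T^2=4$ gives the bound on the value. Strong convexity gives the bound on the distance. ∎

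### C. Lipschitz convex functions

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $f_0$ belong to class (Lip), let $0<\epsilon\le1$, and suppose that
$$\delta\le c\,\epsilon^8MR .$$
Let $v$ be in generic position at range $D=7R$. Outside a set of poses of probability at most $\frac1{10}e^{-c\epsilon^5q}$, Schedule 2 returns, with probability at least $1-\beta$ over the samples, a point with
$$f_0(\hat\theta_T)-f_0(\theta_0)\le\epsilon MR .$$
The number of measurements is polynomial in $q$, $1/\epsilon$ and $1/\beta$.

**Note.** For fixed $\epsilon$, the worst-case admissible corruption tends to zero as $q$ grows [6], [7]. Here it stays constant.

**Proof.** We work with $M=R=1$ and $\delta=c_*^5\rho^8$. Take
$$r_n=\rho\,(2+n/T),\qquad\alpha_n=\alpha=c_*\rho^{9/4}.$$

*Elementary bounds.* We have $\rho\le\lambda_n\le1/\rho$ and $0\le S_bf_0-f_0\le\frac54\rho$. Since $\|\nabla S_bf_0\|\le1$, we also have $\|\lambda_nx_n(g)-g\|\le1$. Hence $r_n=\bar\phi_n'(t_n)\ge(t_n-1)/\lambda_n$. With (8), this gives
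$$2\rho\lambda_n\le t_n\le1+\lambda_nr_n\le4.\tag{15}$$
Further, $\|\nabla\psi_n(x)\|\le s\lambda_n\|x\|$. It follows that $m_n\le5s$ and $\ell_n(t_n)\le5s/\rho$.

By (8),
$$J_n\le f_0(\theta_0)+\tfrac54\rho+\tfrac12\lambda_n+r_nt_n.\tag{16}$$
On the other hand, $F_n(x)\ge f_0(\theta_0)+\frac12\lambda_n\|x\|^2$ and $r_nt_n\le12\rho$. Therefore
$$F_n(x)\le J_n+\rho\quad\Longrightarrow\quad\|x\|\le6.\tag{17}$$

It suffices to prove that $\sigma_n\ge0$ as long as the stages are successful. Indeed, (17) then lets us apply Lemma 2 at every stage. At $n=T$, (15) and (16) give $f_0(\hat\theta_T)\le f_0(\theta_0)+6\rho$, which is the claim.

*Small dimensions.* Observe that $k_n\le c_*^5\rho^5q$. If $c_*^5\rho^5q\le1/4$, Lemma 1 shows that every $G_n$ is $\lambda_n/2$-strongly convex, for every pose. Then
$$G_n(\hat\theta_n)\le\min G_n+\eta^2/\lambda_n\le\min F_n+2\delta .$$
By (8), $\sigma_n\ge2\rho^3-3\delta\ge0$.

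*Large dimensions.* Let $c_*^5\rho^5q>1/4$. For small $c_*$ we have $q\alpha^2\ge C_1k_n$ and
$$\frac{q\alpha^2}{16}\ge\frac1{64c_*^3\sqrt\rho}\ge\ln(10C_1T).$$
So the exceptional sets of Lemma 4 have total probability at most
$$\tfrac1{10}e^{-q\alpha^2/16}\le\tfrac1{10}e^{-c\epsilon^5q}.$$
Fix a pose outside them.

Since $\|\nabla F_0(0)\|\le1$ and $\lambda_0=1/\rho$, we have
$$G_0(\hat\theta_0)\le G_0(0)\le\min F_0+\rho/2+\delta .$$
Also $J_0\ge\min F_0+2\rho$. Thus $\sigma_0\ge0$.

Suppose $\sigma_n\ge0$, and take $y,z,\omega$ from Lemma 4 with $x=\hat\theta_n$. For small $c_*$, both $\delta$ and $\alpha t_n^2/\lambda_n$ are at most $\rho$. By (9), (11) and (17), the points $\hat\theta_n,y,z$ lie in the ball of radius 6. On this ball $\psi_n$ is $6s\lambda_n$-Lipschitz.

The gradients of $F_n$ at $y$ and $z$ are positive multiples of $\omega$. If the one at $y$ is the smaller, monotonicity of the gradient gives $\langle\omega,z-y\rangle\ge0$. Strong convexity then gives $F_n(z)-F_n(y)\ge\frac12\lambda_n\|z-y\|^2$. The other case is symmetric. So (11) implies
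$$|\psi_n(y)-\psi_n(z)|\le6s\sqrt{2\lambda_n\sigma_n+6\lambda_n\delta+2\alpha t_n^2}\le\sigma_n+18s^2\lambda_n+6s\sqrt{6\lambda_n\delta}+6st_n\sqrt{2\alpha}.$$

Moreover, $|\psi_n(\hat\theta_n)-\psi_n(y)|\le6s\lambda_n\delta$. Inequality (10) at $\tau=t_n$ gives
$$\psi_n(z)\le\bar\Psi_n(t_n)+5s\alpha t_n/\rho .$$
Finally, $m_n^2/(2\lambda_{n+1})\le13s^2/\rho$ and $u_{n+1}=u_n$. Adding these bounds and using $t_n\ge2\rho\lambda_n\ge2\rho^2$, we obtain
$$\frac{\mathcal E_n-\sigma_n}{st_n}\le C\Big(\sqrt\alpha+\frac\alpha\rho+\sqrt{\frac\delta{\rho^3}}+\frac s{\rho^3}\Big)\le C\sqrt{c_*}\,\rho^{9/8},$$
where $C$ does not depend on $c_*$. For small $c_*$, the right side is at most $\rho/(2\ln(1/\rho))=(r_{n+1}-r_n)/s$. Lemma 5 gives $\sigma_{n+1}\ge0$. ∎

## IV. Examples

We give three analytic examples that place Theorem 1. The first shows that some assumption on the position is needed. It is a version of the known construction [5]–[7], included because we allow measurements everywhere. The second shows that, for fixed $\kappa\ge3$, Theorem 1 is optimal up to its logarithm. The third shows that generic position alone does not rescue the mean dynamics of the one-width Gaussian method of [2].

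**Theorem 3.** Consider class (SC) with $\mu=\delta=1$, $L\ge3$ and $R=q$.

(a) Let a method make at most $N_0\ge1$ measurements, where $\ln(2N_0)\le cq$. There are $f_0$ and a fixed corruption $|v|\le1$ for which its output is at distance at least $c\,(q/\ln(2N_0))^{1/4}$ from $\theta_0$, with probability at least $1/2$.

(b) For every method, with any number of measurements, and every range $D$, there are $f_0$ and a corruption in generic position for which the output is at distance at least $1/12$ from $\theta_0$, with probability at least $1/6$.

(c) Let $q\ge700$. For every $b>0$ and every $D$, there are $f_0$ and a corruption in generic position with the following property. With probability at least $1/2$, the gradient flow of $\mathbb Ef(x+bZ)$ started at the origin converges to a point at distance at least $q^{1/4}/6$ from $\theta_0$.

**Proof.** (a) Put $\alpha=C\sqrt{\ln(2N_0)/q}\le1/2$ and $r=2/\sqrt\alpha$. For a uniform unit vector $\omega$, take
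$$f_0(x)=\|x\|^2-\frac r4\langle\omega,x\rangle\,e^{-\|x\|^2/(2r^2)} .$$
The Hessian of the second term has norm at most $\frac14\sup_{t\ge0}(3t+t^3)e^{-t^2/2}<1$. So $f_0$ is in the class. Its minimizer is a multiple of $\omega$ with norm between $r/12$ and $r/4$.

On the set $\{|\langle\omega,x\rangle|\le\alpha\|x\|\}$, the second term is at most 1 in absolute value. Let $v$ cancel it on this set and vanish elsewhere.

Run the method on $\|x\|^2$. By (1), with probability at least $1/2$ all its measurement points and its output lie in this set. It then behaves identically on $f$, and its error is at least $r/24$. Averaging gives a fixed $\omega$ with the same property.

(b) Let $W_i(x)=\cos(\langle\omega_i,x\rangle+\varphi_i)$ for $i=1,2$, with independent uniform directions and phases. Take $f_0=\|x\|^2+W_1$ and $v=W_2$.

The minimizer of $\|x\|^2+W_i$ is $z_i\omega_i$, where $2z_i=\sin(z_i+\varphi_i)$. Hence $|z_i|\ge|\sin\varphi_i|/3$. With probability at least $1/3$, we have $|z_1|\ge1/6$ and $\langle z_1\omega_1,z_2\omega_2\rangle\le0$. The two minimizers are then at least $1/6$ apart.

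The observed function is symmetric in $W_1$ and $W_2$. So the output misses $z_1\omega_1$ by at least $1/12$ with probability at least $1/6$. The law of $W_2$ is invariant under rigid motions, and averaging gives a fixed pair $(f_0,w)$.

(c) If $b\ge q^{-1/4}$, take $w=0$ and $f_0=\frac12\sum_i\big(x_i^2+\max(x_i,0)^2\big)$. The smoothed gradient is 2-Lipschitz and has norm $b\sqrt{q/(2\pi)}$ at $\theta_0=0$. Its zero is therefore at distance at least $q^{1/4}/6$.

If $b<q^{-1/4}$, take $w(x)=\cos(x_1/b)$ and $f_0=\frac12\|x-\theta_0\|^2$ with $\|\theta_0\|=q$. Let $\omega$ be the first row of $U$. The coordinate $z=\langle\omega,x-\theta_0\rangle$ satisfies
$$\dot z=-z+e^{-1/2}b^{-1}\sin(z/b+\varphi)$$
for some phase $\varphi$, and the components orthogonal to $\omega$ converge.

The interval $[q^{1/4}/4,\ q^{1/4}/2]$ is longer than $2\pi b$. It contains a point where the sine equals 1, and there $\dot z>0$. The flow cannot cross this point from above. The symmetric statement holds for negative $z$. Initially $|z|\ge q^{1/4}/2$ with probability at least $1/2$, because $\Pr\{|\omega_1|\le t\}\le t\sqrt q$. In that case $|z|\ge q^{1/4}/4$ at all times. ∎

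## V. Conclusion

The factor $\sqrt q$ in near-convex optimization comes from special relative positions of the convex part and the corruption. In generic position, smoothing with a random variance and second-order local descent handles every bounded corruption with polynomially many measurements. For smooth strongly convex functions with fixed condition number at least 3, the error is within $O(\ln^2q)$ of what unlimited measurements allow. For Lipschitz convex functions, the admissible corruption does not depend on $q$.

The powers $\kappa^4$ and $\epsilon^8$ are not claimed to be optimal. The polynomial bound on the number of measurements has high degree, and no numerical experiments were made. We do not know whether the logarithm in Theorem 1 is necessary, whether a purely Gaussian pyramid has the same guarantee, or whether a random shift without a rotation suffices. Whether the cost functions of image registration are close to generic position is a separate question, not treated here.
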